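# A Short Proof of the Parameter Error Bound for a Concurrent Learning Observer of Affine Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogri, Bell, and Kamalapurkar showed that a concurrent learning estimator driven by a state observer has an ultimately bounded parameter error. This paper gives a short, self-contained proof of their theorem and of its explicit bound. Boundedness follows from the projection alone. The explicit bound comes from the least-squares cost of the stored data, whose excess over the cost of the true parameter has an exponentially decaying upper bound while the history stack is fixed and full rank. If the stack is eventually fixed and full rank, the ultimate bound is $2\|Q\|/c$, where $Q$ is the weighted residual of the stack and $c$ is the smallest eigenvalue of its information matrix. The proof needs no input-to-state stability theorem, no upper bound on the gain matrix, and no stability result for the observer. A supplement covers stacks that keep changing, under uniform rank and residual bounds. Examples show that auxiliary claims about the observer in the original paper need correction.

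## I. Introduction

Concurrent learning replaces persistent excitation with a rank condition on a finite collection of recorded data, called a history stack [2], [3]. When only an output is measured, the stack is built from state estimates, so its entries carry errors. The question is how these errors affect the parameter estimate. Kamalapurkar [4] studied it for second-order systems. Ogri, Bell, and Kamalapurkar [1] studied it for affine nonlinear systems, using a projected least-squares law with a time-varying gain matrix $\Gamma$.

The main result of [1] is its Theorem 2, which states that the parameter error $\tilde\theta$ is ultimately bounded. Its proof also gives an explicit bound once the stack stops changing. That proof uses the Lyapunov function $\frac12\tilde\theta^{\mathsf T}\Gamma^{-1}\tilde\theta$, together with:

- two-sided bounds on $\Gamma$ and a projection estimate adapted from [5];
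- a theorem and an exercise on input-to-state stability from [6];
- a stability theorem for the observer, based on the S-procedure.

Quadratic forms weighted by $\Gamma^{-1}$ also underlie [4] and the recent analysis in [7], which treats a different estimator with a constant gain and a frozen stack.

This paper works with the least-squares cost of the stored data instead. The cost does not contain $\Gamma$, so the only property of $\Gamma$ that matters is a positive lower bound. The stability argument reduces to the two lines (12) and (13) below, and the condition number of $\Gamma$ disappears from the bound. The complete proof consists of Lemma 1, Lemma 2, and Theorem 2.

The ingredients are classical. The gradient-flow view of concurrent learning is developed in [8], and projected gradient flows in a variable metric are studied in [9]. Bounding an excess cost by a squared gradient is Polyak's argument [10]; see [11] for constrained versions. The facts in Lemma 2 are standard [5] and are reproved here. The contribution is to combine these ideas for the estimator of [1], with inexact data and a switched gain law.

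One sentence in the proof in [1] is not recovered. It asserts that a large observer gain makes the recorded errors arbitrarily small. This is not part of the theorem's statement, and it is false in general.

Section II states the problem. Sections III and IV describe the state and parameter estimators. Section V contains the stability analysis, Section VI gives the counterexamples, and Section VII concludes. Equation numbers of [1] refer to its arXiv version.

## II. Problem Formulation

Consider the system

$$\dot x=f(x,u):=Y(x)\theta+f_0(x)+g(x)u,\qquad y=Cx,\tag{1}$$

with state $x\in\mathbb R^n$, unknown parameter $\theta\in\mathbb R^p$, and known continuous functions $Y$, $f_0$, and $g$. The input takes values in a bounded set $\mathcal U$, and the state stays in a compact convex set $\mathcal C$. Convexity is implicit in [1], where the mean value theorem is applied on $\mathcal C$. Norms are Euclidean or spectral.

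**Assumption 1.** The parameter lies in $\Theta:=\{\vartheta:\|\vartheta\|\le\bar\theta\}$, where $\bar\theta>0$ is known.

**Assumption 2.** The functions $Y$, $f_0$, and $g$ are differentiable on $\mathcal C$. For $x\in\mathcal C$, $\vartheta\in\Theta$, and $u\in\mathcal U$, the Jacobians in $x$ of $Y(x)\vartheta$, $f_0(x)$, and $g(x)u$ lie entrywise between constant matrices $K_j$ and $K_j+\bar K_j$, for $j=1,2,3$ respectively.

In particular, $f(\cdot,u)$ has a Lipschitz constant $\Lambda$ on $\mathcal C$ that does not depend on $u\in\mathcal U$.

The estimation errors are $\tilde x:=x-\hat x$ and $\tilde\theta:=\theta-\hat\theta$. As in [1], the results concern Carathéodory solutions on $[0,\infty)$. Relations that involve derivatives hold almost everywhere.

## III. State Estimator

Let $A:=K_1+K_2+K_3$ and

$$F_1(x):=Y(x)\hat\theta-K_1x,\qquad F_2(x):=f_0(x)-K_2x,\qquad F_3(x):=g(x)u-K_3x.$$

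The observer of [1], with gains $L,l_1,l_2,l_3$, is

$$\dot{\hat x}=A\hat x+\sum_{j=1}^3F_j\big(\hat x+l_j(y-C\hat x)\big)+L(y-C\hat x).\tag{2}$$

With $\psi_j:=F_j(x)-F_j(\hat x+l_jC\tilde x)$, its error satisfies

$$\dot{\tilde x}=(A-LC)\tilde x+\psi_1+\psi_2+\psi_3+Y(x)\tilde\theta.\tag{3}$$

The multiplier matrices of [1] (see also [12]) encode the sector conditions

$$\psi_j^{\mathsf T}(\psi_j-M_j\tilde x)\le0,\qquad M_j:=\bar K_j(I-l_jC),\qquad j=1,2,3.\tag{4}$$

*Remark 1.* If $\bar K_j$ is diagonal and both arguments of $F_j$ lie in $\mathcal C$, then (4) follows from the mean value theorem applied to each component. It does not follow from Assumption 2 in general. For example, take $F_j(x)=x$ on $\mathbb R^2$, $l_j=0$, all entries of $\bar K_j$ equal to $1$, and $\tilde x=(1,-1)$. The left side of the inequality is then $2$. Condition (4) is therefore a hypothesis of Theorem 1. It is not used in Theorem 2.

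## IV. Parameter Estimator Design

Fix a window length $T>0$ and a constant $\kappa>0$. The history stack holds $N$ pairs

$$\hat{\mathcal Y}_i:=\int_{t_i-T}^{t_i}Y(\hat x)\,d\tau,\qquad z_i:=\hat x(t_i)-\hat x(t_i-T)-\int_{t_i-T}^{t_i}\big(f_0(\hat x)+g(\hat x)u\big)\,d\tau,$$

with unfilled slots set to zero. The stack is a piecewise constant function of time. Any rule for selecting and purging samples is allowed, including [1, Algorithm 1].

Define the residuals $\mathcal E_i:=z_i-\hat{\mathcal Y}_i\theta$, the weights $\sigma_i:=(1+\kappa\|\hat{\mathcal Y}_i\|^2)^{-1}$, and

$$\Psi:=\sum_{i=1}^N\sigma_i\hat{\mathcal Y}_i^{\mathsf T}\hat{\mathcal Y}_i,\qquad Q:=\sum_{i=1}^N\sigma_i\hat{\mathcal Y}_i^{\mathsf T}\mathcal E_i.$$

Then $0\preceq\Psi\preceq(N/\kappa)I$. The stack is *full rank* if $\Psi\succ0$. The first lemma is the residual estimate of [1], with an explicit constant.

**Lemma 1.** *Under Assumptions 1 and 2, suppose that $\hat x\in\mathcal C$ and $\|\tilde x\|\le\varepsilon$ on every recording window $[t_i-T,t_i]$ of the stack. Then $\|Q\|\le NL_e\varepsilon/(2\sqrt\kappa)$, where $L_e:=2+T\Lambda$.*

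*Proof.* By (1),

$$\mathcal E_i=\tilde x(t_i-T)-\tilde x(t_i)+\int_{t_i-T}^{t_i}\big(f(x,u)-f(\hat x,u)\big)\,d\tau,$$

so $\|\mathcal E_i\|\le L_e\varepsilon$. Also $\sigma_i\|\hat{\mathcal Y}_i\|\le1/(2\sqrt\kappa)$, because $1+\kappa s^2\ge2\sqrt\kappa\,s$. Summing over $i$ gives the claim. ∎

The least-squares cost of the stack and its negative gradient at $\hat\theta$ are

$$J(\vartheta):=\frac12\sum_{i=1}^N\sigma_i\|z_i-\hat{\mathcal Y}_i\vartheta\|^2,\qquad \phi:=\sum_{i=1}^N\sigma_i\hat{\mathcal Y}_i^{\mathsf T}(z_i-\hat{\mathcal Y}_i\hat\theta)=\Psi\tilde\theta+Q.\tag{5}$$

Call the projection *inactive* if $\|\hat\theta\|<\bar\theta$, or if $\|\hat\theta\|=\bar\theta$ and $\hat\theta^{\mathsf T}\Gamma\phi\le0$. Otherwise call it *active*. Writing $k,\beta>0$ for the gains $k_\theta,\beta_1$ of [1], the update laws [1, (33), (34), (54)] read

$$\dot{\hat\theta}=k\Gamma w,\qquad w:=\phi-\mu\hat\theta,\qquad
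(\mu,\dot\Gamma)=\begin{cases}\big(0,\ \beta\Gamma-k\Gamma\Psi\Gamma\big)&\text{if inactive},\\[4pt]\Big(\dfrac{\hat\theta^{\mathsf T}\Gamma\phi}{\hat\theta^{\mathsf T}\Gamma\hat\theta},\ 0\Big)&\text{if active}.\end{cases}\tag{6}$$

Here $\Gamma$ is symmetric, $\Gamma(0)\succ0$, and $\hat\theta(0)\in\Theta$.

**Lemma 2.** *Let Assumption 1 hold, and define $\gamma>0$ by $1/\gamma:=\max\{\|\Gamma(0)^{-1}\|,\,kN/(\kappa\beta)\}$. Then $\Gamma\succeq\gamma I$ and $\hat\theta\in\Theta$ at all times, and*

$$\phi^{\mathsf T}\dot{\hat\theta}=k\,w^{\mathsf T}\Gamma w,\qquad \tilde\theta^{\mathsf T}\phi\le\tilde\theta^{\mathsf T}w.\tag{7}$$

*Proof.* As long as $\Gamma\succ0$, its inverse $R$ satisfies

$$\dot R=k\Psi-\beta R\quad\text{or}\quad\dot R=0.\tag{8}$$

For a unit vector $e$, the number $e^{\mathsf T}Re$ therefore cannot increase while it exceeds $kN/(\kappa\beta)$. This gives $\Gamma\succeq\gamma I$, and by continuity $\Gamma$ never loses definiteness.

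When the projection is active, the choice of $\mu$ gives $\hat\theta^{\mathsf T}\dot{\hat\theta}=0$. So $\|\hat\theta\|$ cannot increase while it exceeds $\bar\theta$, and $\hat\theta$ stays in $\Theta$.

In the inactive case $w=\phi$, and (7) is immediate. In the active case $\|\hat\theta\|=\bar\theta$ and $\mu>0$. The difference $\phi-w=\mu\hat\theta$ is then orthogonal to $\dot{\hat\theta}$, and $\tilde\theta^{\mathsf T}\hat\theta\le\|\theta\|\bar\theta-\bar\theta^2\le0$. These two facts give (7). ∎

## V. Stability Analysis

The state error is treated first, for completeness. Theorem 1 is a corrected form of [1, Theorem 1], whose printed matrix inequality is too weak (Section VI-A). The proof in [1] actually uses (4) and three separate inequalities [1, (47)–(49)]. Adding the Schur complements of those three inequalities gives (9) for some $\alpha>0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $P=P^{\mathsf T}\succ0$ and $\alpha>0$ satisfy*

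$$(A-LC)^{\mathsf T}P+P(A-LC)+2\alpha P+\sum_{j=1}^3\big(P+\tfrac12M_j\big)^{\mathsf T}\big(P+\tfrac12M_j\big)\preceq0.\tag{9}$$

*Put $W:=\tilde x^{\mathsf T}P\tilde x$ and $b:=\max_{x\in\mathcal C}\|P^{1/2}Y(x)\|/\alpha$. Suppose that (4) holds whenever $W<\varrho$, for some $\varrho>\max\{W(0),4b^2\bar\theta^2\}$. Then $W<\varrho$ at all times, and*

$$\limsup_{t\to\infty}\|\tilde x\|\le\frac{b}{\sqrt{\lambda_{\min}(P)}}\,\limsup_{t\to\infty}\|\tilde\theta\|.$$

*Proof.* While $W<\varrho$, condition (4) gives

$$2\tilde x^{\mathsf T}P\psi_j\le2\psi_j^{\mathsf T}\big(P+\tfrac12M_j\big)\tilde x-\|\psi_j\|^2\le\big\|\big(P+\tfrac12M_j\big)\tilde x\big\|^2.$$

By (3) and (9),

$$\dot W\le-2\alpha W+2\alpha b\sqrt W\,\|\tilde\theta\|\le-\alpha\big(W-b^2\|\tilde\theta\|^2\big).$$

Lemma 2 gives $\|\tilde\theta\|\le2\bar\theta$, so $W$ never exceeds $\max\{W(0),4b^2\bar\theta^2\}$. The differential inequality thus holds for all time, and integrating it gives $\limsup W\le b^2\limsup\|\tilde\theta\|^2$. ∎

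The main result does not depend on Theorem 1. Part (a) already implies [1, Theorem 2] as stated. Parts (b) and (c) supply the quantitative estimates, which are the substance of that theorem.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the estimates be generated by (2) and (6), with any observer gains.*

*(a) For all $t\ge0$, $\|\tilde\theta(t)\|\le2\bar\theta$.*

*(b) Suppose that the stack is constant on $[\tau_0,\tau_1)$, where $\tau_1\le\infty$, and that $\Psi\succeq cI$ there, with $c>0$. Then on this interval*

$$\|\tilde\theta(t)\|\le\frac{2\|Q\|}{c}+Be^{-k\gamma c(t-\tau_0)},\qquad B:=\sqrt{\frac{\|\Psi\|\,\|\tilde\theta(\tau_0)\|^2+2\|Q\|\,\|\tilde\theta(\tau_0)\|}{c}}.\tag{10}$$

*(c) Suppose in addition that $\tau_1=\infty$, and that $\hat x\in\mathcal C$ and $\|\tilde x\|\le\varepsilon$ on the recording windows of this stack. Then*

$$\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\frac{2\|Q\|}{c}\le\frac{NL_e}{c\sqrt\kappa}\,\varepsilon.\tag{11}$$

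*Proof.* Part (a) holds because $\theta$ and $\hat\theta$ both lie in $\Theta$.

For (b), consider the excess cost, which may have either sign:

$$U:=J(\hat\theta)-J(\theta)=\tfrac12\tilde\theta^{\mathsf T}\Psi\tilde\theta+Q^{\mathsf T}\tilde\theta.$$

By (5) and Lemma 2,

$$U=\tilde\theta^{\mathsf T}\phi-\tfrac12\tilde\theta^{\mathsf T}\Psi\tilde\theta\ \le\ \|\tilde\theta\|\,\|w\|-\tfrac c2\|\tilde\theta\|^2\ \le\ \frac{\|w\|^2}{2c},\tag{12}$$

$$\dot U=-\phi^{\mathsf T}\dot{\hat\theta}=-k\,w^{\mathsf T}\Gamma w\ \le\ -k\gamma\|w\|^2\ \le\ -2k\gamma c\,U.\tag{13}$$

Hence $e^{2k\gamma ct}U(t)$ is nonincreasing. Since $U(\tau_0)\le cB^2/2$,

$$\|\tilde\theta\|\Big(\|\tilde\theta\|-\frac{2\|Q\|}{c}\Big)\le\frac{2U}{c}\le B^2e^{-2k\gamma c(t-\tau_0)}.$$

If $\|\tilde\theta\|>2\|Q\|/c$, the left side is at least $(\|\tilde\theta\|-2\|Q\|/c)^2$, and (10) follows. Otherwise (10) is immediate.

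Part (c) follows from (10) and Lemma 1. ∎

The rest of this section compares the result with [1] and adds two supplements.

*Remark 2 (the bounds of [1]).* Since $B\le\sqrt{\|\Psi\|/c}\,\|\tilde\theta(\tau_0)\|+\|Q\|/c$, estimate (10) gives input-to-state stability with respect to the stack residual. For the final stack, with $\|Q\|\le\bar Q$, the ultimate bound in [1, (61)] is

$$\sqrt{\frac{\overline\Gamma}{\underline\Gamma}}\;\frac{4k\bar Q}{kc+\beta/\overline\Gamma},\tag{14}$$

for some constants satisfying $\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I$. An upper bound can always be enlarged, so take $\overline\Gamma\ge\beta/(kc)$. Then (14) is at least $\sqrt{\overline\Gamma/\underline\Gamma}\cdot2\bar Q/c$. Thus Theorem 2 implies (14), and also the bound in terms of $\varepsilon$ that ends the proof in [1].

Some such choice of $\overline\Gamma$ is necessary. Take $p=1$, $\theta=0$, $\hat\theta(0)=\bar\theta=1$, and a prescribed stack with $\Psi=c$ and $Q=2c$. The projection stays active, so $|\tilde\theta|\equiv1$ and $\Gamma\equiv\Gamma(0)$. With $\underline\Gamma=\overline\Gamma=\Gamma(0)$, however, (14) tends to zero as $\Gamma(0)\to0$.

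*Remark 3 (convergence).* Let $\tau_1=\infty$, and let $\theta^*$ minimize $J$ on $\Theta$. Lines (12) and (13) use nothing about $\theta$ except that it lies in $\Theta$, so they also hold with $\theta^*$ in its place. Optimality gives $\nabla J(\theta^*)^{\mathsf T}(\vartheta-\theta^*)\ge0$ for all $\vartheta\in\Theta$.

Taking $\vartheta=\hat\theta$ yields $J(\hat\theta)-J(\theta^*)\ge\frac c2\|\hat\theta-\theta^*\|^2$, so $\hat\theta\to\theta^*$ exponentially. Taking $\vartheta=\theta$ and $d:=\theta-\theta^*$ yields $d^{\mathsf T}\Psi d\le-Q^{\mathsf T}d$. The limiting error therefore has norm at most $\|Q\|/c$.

*Remark 4 (when the stack stops changing).* The bound (14) is derived in [1] after asserting that the stack is eventually constant. For [1, Algorithm 1], this holds if its threshold $\lambda^*$ is positive and $\hat x$ stays in $\mathcal C$. Indeed, every change of the stack raises a stored, nondecreasing number $\lambda\ge0$ by at least $\lambda^*$. This number is an eigenvalue of a sum of $N$ matrices $\hat{\mathcal Y}_i^{\mathsf T}\hat{\mathcal Y}_i$, so it never exceeds $NT^2\max_{\mathcal C}\|Y\|^2$.

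If the stack never settles, Theorem 2(a) still applies. An explicit bound is then obtained by combining (7) with the Lyapunov function of [1].

**Proposition 1.** *Let Assumption 1 hold. Suppose that $\Psi\succeq cI\succ0$ and $\|Q\|\le\bar Q$ on $[\tau_0,\infty)$, with arbitrary changes of the stack. Then $\Gamma$ is bounded. For any positive constants with $\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I$ on this interval,*

$$\limsup_{t\to\infty}\|\tilde\theta\|\le\sqrt{\overline\Gamma/\underline\Gamma}\;\frac{2\bar Q}{c}.$$

*Proof.* By (8), for $t\ge\tau_0$ and a unit vector $e$, the number $e^{\mathsf T}Re$ cannot decrease while it is below $kc/\beta$. So $\Gamma$ is bounded.

Put $V:=\tilde\theta^{\mathsf T}R\tilde\theta$. Both cases of (8) satisfy $\dot R\preceq k\Psi$. Using (7), then Young's inequality and $\|\tilde\theta\|^2\ge\underline\Gamma V$,

$$\dot V\le-2k\tilde\theta^{\mathsf T}\phi+k\tilde\theta^{\mathsf T}\Psi\tilde\theta\le-kc\|\tilde\theta\|^2+2k\bar Q\|\tilde\theta\|\le-\frac{kc}{2}\Big(\underline\Gamma V-\frac{4\bar Q^2}{c^2}\Big).$$

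Integrating and using $\|\tilde\theta\|^2\le\overline\Gamma V$ gives the claim. ∎

## VI. Examples

Two exactly solvable systems explain the departures from [1].

### A. Scalar System

With $M:=M_1+M_2+M_3$, the hypothesis printed in [1, Theorem 1] is

$$\begin{bmatrix}(A-LC)^{\mathsf T}P+P(A-LC)+2\alpha P&P+\frac12M^{\mathsf T}\\ P+\frac12M&-3I\end{bmatrix}\prec0.\tag{15}$$

Take $\dot x=2x$ and $y=x$, so that $Y=g=0$. Choose

$$K_j=l_j=0,\qquad \bar K_1=\bar K_3=0,\qquad \bar K_2=2,\qquad L=P=1,\qquad \alpha=\tfrac14.$$

Assumption 2 and (4) hold everywhere. The matrix in (15) is $\begin{bmatrix}-3/2&2\\2&-3\end{bmatrix}$, which is negative definite.

Along the bounded trajectory $x\equiv0$, equation (3) becomes $\dot{\tilde x}=\tilde x$. Every nonzero initial error grows without bound. Hence (15) does not imply local ultimate boundedness of $\tilde x$, and it cannot replace (9).

### B. Two-State System

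Take $\dot x_1=x_2+\theta$, $\dot x_2=0$, and $y=x_1$, with $0<|\theta|\le\bar\theta$. Assumption 2 holds with

$$K_2=A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad K_1=K_3=0,\qquad \bar K_j=0.$$

All $\psi_j$ vanish, so (4) holds. The pair $(A,C)$ is observable, so for every $\alpha>0$ some $L$ makes $A-LC+\alpha I$ Hurwitz. A sufficiently small multiple of a strict Lyapunov matrix for it satisfies both (9) and (15). Every recorded regressor equals $(T,0)^{\mathsf T}$, so every nonempty stack is full rank.

Nevertheless, for all gains and all sampling rules,

$$x\equiv(0,-\theta),\qquad\hat x\equiv0,\qquad\hat\theta\equiv0$$

is a solution, because $y\equiv0$ and every $z_i$ is zero. Along it, $\|\tilde x\|=|\tilde\theta|=|\theta|$ at all times.

Increasing $\alpha$ therefore need not make either error small, and the accuracy $\varepsilon$ of the recorded data must remain a hypothesis in Theorem 2(c). Here $Q=-\Psi\theta$, so with $c=\Psi$ the bound $\|Q\|/c$ of Remark 3 is attained.

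## VII. Conclusion

Ultimate boundedness of the parameter error in [1] follows from the projection. For an eventually fixed, full-rank stack, the explicit bound follows from one differential inequality for the excess least-squares cost, and it improves to $2\|Q\|/c$. The observer enters only through the errors in the recorded data. Making those errors small requires conditions beyond the observer's matrix inequality and the rank of the stack.

## References

[1] T. E. Ogri, Z. I. Bell, and R. Kamalapurkar, "State and parameter estimation for affine nonlinear systems," in *Proc. IEEE Conf. Decis. Control*, 2023, pp. 1517–1522; arXiv:2304.01526.

[2] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decis. Control*, 2010.

[3] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, no. 12, pp. 1775–1787, 2019.

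[4] R. Kamalapurkar, "Simultaneous state and parameter estimation for second-order nonlinear systems," in *Proc. IEEE Conf. Decis. Control*, 2017, pp. 2164–2169; arXiv:1703.07068.

[5] P. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[7] H. Taghavifar and B. Delgado Aguilar, "Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation," arXiv:2608.30977, 2026.

[8] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822, 2026.

[9] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," arXiv:1809.04831, 2018.

[10] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, pp. 864–878, 1963.

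[11] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[12] B. Açıkmeşe and M. Corless, "Observers for systems with nonlinearities satisfying incremental quadratic constraints," *Automatica*, vol. 47, no. 7, pp. 1339–1348, 2011.
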